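# Learning MAP-Level BPSK Detection over Bounded Linear MIMO Channels Takes Θ(N√K) Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven receivers for Multiuser Multiple-Input Multiple-Output (MU-MIMO) systems aim to approach the Symbol Error Rate (SER) of the Maximum A Posteriori (MAP) detector without accurate Channel State Information (CSI). Existing generalization bounds concern particular architectures and do not determine how much data this goal requires. We determine its order for linear Gaussian channels with $K$ BPSK users, $N\ge K$ antennas, and an arbitrary unknown channel matrix whose spectral norm is at most a sufficiently large constant. For a fixed additive SER tolerance and large $K$, the minimax number of training vectors is $\Theta(N\sqrt K)$. If the MAP benchmark faces a noise variance larger by a factor $1+\delta$, with $\delta$ small, it is $\Theta(N\min\{\sqrt K,1/\delta\})$.

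The lower bound applies to every architecture and training algorithm. The upper bound also holds for $M$-PAM. It is attained by one interference cancellation block shared across users and iterations, with no limit on the number of iterations. Its proof shows that MAP detection with a small dither tolerates every bounded CSI error of squared Frobenius norm $o(\sqrt K)$. For BPSK, all but $O(N)$ samples may be unlabeled at the cost of a logarithmic factor, whereas a rectifying front end can raise the requirement to $\Omega(NK)$.

## I. Introduction

An MU-MIMO base station must separate many simultaneous transmissions using limited knowledge of the channel. Iterative Soft Interference Cancellation (SIC) [3] does so with an explicit channel model. DeepSIC [2] replaces its steps by neural blocks trained on pairs of transmitted and received vectors. Yi *et al.* [1] describe such receivers as Networks-of-MLPs and propose GNNSIC, which shares one block across users and iterations. They ask how many samples suffice for a learned receiver to generalize, including to other user configurations.

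Several lines of work bear on this question. The Rademacher analysis of [1] addresses the gap between training and test error within a network class. Hu *et al.* [4] study convergence of ReLU detectors to the MAP rule, and Weinberger [5] bounds generalization for learned decoders and codebooks. Classical analyses of training [6]–[8] concern achievable rates under a fading distribution, while replica calculations [9] concern random channel ensembles. Recent work [10] quantifies the cost of learning a single channel vector for exact block recovery. To our knowledge, none determines the number of samples needed to match the MAP error rate on every fixed multiuser channel of bounded norm.

Two elementary estimates leave a factor $K$ open. With $T$ samples, least squares gives squared error about $N/T$ per user, so $T\gg N$ makes every column accurate. However, the estimated and true joint laws of the symbols and the received vector still differ by about $NK/T$ nats. A direct comparison of error probabilities therefore needs $T\gg NK$.

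We show that the answer is the geometric mean of these estimates. All results below assume a channel matrix of bounded spectral norm and Gaussian noise of known variance. The sample-size results assume $N\ge K$ and a fixed SER tolerance. The main contributions are as follows.

- **CSI uncertainty.** On linear channels with PAM inputs, a dithered plug-in MAP detector has vanishing excess SER whenever a bounded estimate satisfies $\|\hat H-H\|_F^2=o(\sqrt K)$. The error may be adversarial, and $H$ may be singular (Theorem 1).
- **Minimax sample complexity.** Consequently, $O(N\sqrt K)$ samples suffice, simultaneously for all subsets of active users (Theorem 2). For BPSK, large $K$ and a large enough norm bound, this order is necessary. With a sufficiently small multiple of $N\sqrt K$ samples, every learner has SER near $1/2$ on some channel whose MAP SER is near zero (Theorem 3). We also determine the tradeoff with a small loss in Signal-to-Noise Ratio (SNR).
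- **Labels and nonlinearity.** For BPSK on linear channels, $O(N)$ labeled and $O(N\sqrt K\log K)$ unlabeled vectors suffice (Theorem 4). With a rectifying front end, $\Omega(NK)$ labeled vectors can be necessary (Proposition 1).

These are statements about data, and they place no limit on computation.

The upper bound uses the relation between mismatched estimation and relative entropy [11]. It also uses a small random noise perturbation, a familiar device in large-system analysis [12]. Passing from density estimates to denoisers is standard in empirical Bayes theory [13], [14], but here it only estimates $Hs$. The main new step, Lemma 3, recovers the individual symbol posteriors without inverting $H$. The lower bound draws on sharp decoding thresholds [15] and list decoding with side information [16].

Section II defines the problem, and Section III presents the receiver. Section IV states the results, and Section V concludes. Proofs are in the Appendix.

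## II. System Model, MAP Detection and Learned Receivers

### A. System Model

After normalizing the noise variance, the received vector is
$$
y=Hs+w,\qquad w\sim\mathcal N(0,I_N),\qquad H=[h_1,\dots,h_K].
$$
The symbols are independent and uniform on the $M$-PAM constellation
$$
\mathcal M=\{\alpha_m=2m-M-1:1\le m\le M\},
$$
whose power is $P=(M^2-1)/3$. BPSK is the case $M=2$. The channel is a fixed, unknown member of
$$
\mathcal H_B=\{H\in\mathbb R^{N\times K}:\|H\|\le B\},\qquad B\ge1.
$$
At fixed SNR and for a suitable constant $B$, this class contains the exponentially decaying channels of [2]. It also contains normalized i.i.d. Gaussian channels with $K\le N$ with high probability.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $D(\cdot\Vert\cdot)$ for relative entropy, and $d(\cdot,\cdot)$ for Hamming distance. Logarithms are natural.

### B. MAP Detection

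A possibly randomized detector $\hat s$ has error rate
$$
\mathrm{SER}(\hat s;H)=\frac1K\sum_{i=1}^K\Pr\{\hat s_i(y)\ne s_i\}.
$$
Let $\mathrm{SER}^*(H,\delta)$ be the smallest error rate when $H$ is known and the noise variance is $1+\delta$. It is attained by symbol-wise MAP detection and is nondecreasing in $\delta$. Thus $\delta=0$ gives the exact MAP benchmark, and $\delta>0$ allows an SNR loss of a factor $1+\delta$.

### C. Learned Receivers

A *learner* is any possibly randomized rule that maps $T$ independent samples $(s_t,y_t)$ to a detector. This includes every Network-of-MLPs with every training procedure.

**Definition 1 (Minimax Sample Complexity).** Let $T^*(N,K,B,\varepsilon,\delta)$ be the smallest $T$ for which some learner satisfies
$$
\mathbb E\,\mathrm{SER}(\hat s;H)\le \mathrm{SER}^*(H,\delta)+\varepsilon
\qquad\text{for all }H\in\mathcal H_B.
$$
The expectation is over training.

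A receiver given exact CSI needs no samples in this sense. Theorem 3 also covers receivers given noisy CSI.

## III. Dithered SIC Framework

### A. Overview

Given an estimate $\hat H$ and $\delta\in(0,1]$, the detector $\hat s^{\hat H,\delta}$ performs three steps.

1. Draw $\tau$ uniformly from $[1,1+\delta]$.
2. Form $Y=y+\sqrt{\tau-1}\,z$ with independent $z\sim\mathcal N(0,I_N)$.
3. For each user, output a most likely symbol under the distribution
$$
\hat\pi(x\mid Y)\propto\exp\!\left(-\frac{\|Y-\hat Hx\|^2}{2\tau}\right),
\qquad x\in\mathcal M^K.
\tag{1}
$$

The marginals of (1) minimize population cross-entropy on data simulated from $\hat H$ with noise variance $\tau$. The detector therefore idealizes the protocol of training on a perturbed channel and testing on the true one.

### B. Realization with Parameter Sharing

Step 3 can be implemented by the standard Gibbs detector [17], which is a stochastic SIC network. Start from any $x\in\mathcal M^K$. At each of $L$ iterations, choose a user $i$ uniformly and compute
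$$
m_i=\sum_{k\ne i}\hat h_i^\top\hat h_kx_k,\qquad
\hat p_i=\operatorname{softmax}\left[
\frac{\alpha(\hat h_i^\top Y-m_i)-\alpha^2\|\hat h_i\|^2/2}{\tau}
\right]_{\alpha\in\mathcal M}.
\tag{2}
$$
Resample $x_i$ from $\hat p_i$. At the end, output each user's most frequent symbol.

The same block is used for all users and iterations, and only the features $\hat h_i$ are learned. The chain is irreducible with stationary law (1), so its symbol frequencies converge almost surely to the marginals of (1). Theorems 1 and 2 hold for arbitrary tie-breaking. Their bounds therefore also apply to the upper limit of this network's SER as $L\to\infty$. We give no polynomial bound on $L$.

## IV. Generalization Analysis

### A. Preliminary Lemmas

The first lemma shows that a dither variance much smaller than $K^{-1/2}$ costs almost nothing.

**Lemma 1.** For every $H$ and $\delta\ge0$,
$$
\mathrm{SER}^*(H,\delta)\le\mathrm{SER}^*(H,0)+\tfrac12\delta\sqrt K.
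$$

The second is a known consequence of the relative de Bruijn identity [11]. It controls the *score*, the gradient of a log-density.

**Lemma 2.** Let $p_1,\hat p_1$ be finite mixtures of Gaussians with covariance $I_N$. Let $p_\tau,\hat p_\tau$ be their convolutions with $\mathcal N(0,(\tau-1)I_N)$, and put $V_\tau=\nabla\log(p_\tau/\hat p_\tau)$. Then
$$
\frac1\delta\int_1^{1+\delta}\mathbb E_{p_\tau}\|V_\tau\|^2\,d\tau
\le\frac{2D(p_1\Vert\hat p_1)}{\delta}.
$$

*Proof.* See Appendix A for both lemmas.

Now let $p_\tau,\hat p_\tau$ be the output densities of $H,\hat H$ at noise variance $\tau$. Let $\pi_i,\hat\pi_i\in\mathbb R^M$ be the corresponding posteriors of $s_i$.

**Lemma 3 (From Scores to Symbol Posteriors).** Let $H,\hat H\in\mathcal H_B$, $\tau\in[1,2]$ and $Y\sim p_\tau$. For every user $i$,
$$
\|h_i\|\;\mathbb E\|\hat\pi_i(Y)-\pi_i(Y)\|_1
\le C_\star\left[
\bigl(\mathbb E\langle\hat h_i,V_\tau(Y)\rangle^2\bigr)^{1/2}
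+\|\hat h_i-h_i\|\right],
$$
where $C_\star=2(\nu+4B)e^{B^2/2}+2$ and $\nu=\sqrt{PB^2+2}$.

*Proof.* See Appendix B.

Errors in the other $K-1$ columns enter only through the score. The lemma can therefore be useful even when the two output distributions are almost mutually singular.

### B. Robustness to CSI Uncertainty

**Theorem 1.** There is a constant $C=C(B,M)$ with the following property. For any $N,K$, let $H,\hat H\in\mathcal H_B$ satisfy $\|\hat H-H\|_F^2\le\beta K$, where $\beta>0$. For every $\delta\in(0,1]$,
$$
\mathrm{SER}(\hat s^{\hat H,\delta};H)
\le\mathrm{SER}^*(H,\delta)+C(\beta/\delta)^{1/4}.
\tag{3}
$$
For $\delta=\min\{1,(\beta\sqrt K)^{1/5}/\sqrt K\}$,
$$
\mathrm{SER}(\hat s^{\hat H,\delta};H)
\le\mathrm{SER}^*(H,0)+C(\beta\sqrt K)^{1/5}.
\tag{4}
$$

*Proof.* See Appendix C.

### C. User Generalization and Sample Efficiency

For a set $\mathcal U$ of active users known to the receiver, let $H_{\mathcal U}$ be the corresponding submatrix.

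**Theorem 2.** There are constants $C=C(B,M)$ and $C'=C'(M)$ with the following property. Let $N\ge K$, $H\in\mathcal H_B$ and $\eta\in(0,1)$. Let $\hat H$ be a least-squares estimate from $T$ samples, and put
$$
\beta=\frac{C'(N+\log(2/\eta))}{T}.
$$
With probability at least $1-\eta$, simultaneously for all nonempty $\mathcal U$ and all $\delta\in(0,1]$,
$$
\mathrm{SER}(\hat s^{\hat H_{\mathcal U},\delta};H_{\mathcal U})
\le\mathrm{SER}^*(H_{\mathcal U},\delta)+C(\beta/\delta)^{1/4}.
$$
On the same event, choosing $\delta$ as in (4), with $|\mathcal U|$ in place of $K$, gives excess at most $C(\beta\sqrt{|\mathcal U|})^{1/5}$ over $\mathrm{SER}^*(H_{\mathcal U},0)$.

*Proof.* See Appendix C.

One training set thus serves every smaller user configuration without retraining. The next result shows that no learner improves its order.

**Theorem 3.** Let $M=2$ and $\varepsilon\in(0,1/2)$. There are positive constants $B_0,K_0,c,\delta_0$, depending only on $\varepsilon$, with the following property. Let $N\ge K\ge K_0$ and $0\le\delta\le\delta_0$. Give a learner $T$ samples and the noisy CSI $H+\sigma_eZ$, where $Z$ is an independent standard Gaussian matrix. The value $\sigma_e=\infty$ means no CSI. If
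$$
T+\sigma_e^{-2}\le cN\min\{\sqrt K,1/\delta\},
$$
then some $H\in\mathcal H_{B_0}$ satisfies
$$
\mathrm{SER}^*(H,\delta)\le\varepsilon,
\qquad
\mathbb E\,\mathrm{SER}(\hat s;H)\ge\tfrac12-\varepsilon.
$$

*Proof.* See Appendix D.

**Corollary 1.** Let $M=2$ and $\varepsilon\in(0,1/2)$. There are $B_0,K_0,c,\delta_0>0$, depending only on $\varepsilon$, such that for $B\ge B_0$, $N\ge K\ge K_0$ and $0\le\delta\le\delta_0$,
$$
cN\min\{\sqrt K,1/\delta\}
\le T^*(N,K,B,\varepsilon,\delta)
\le C(B,\varepsilon)N\min\{\sqrt K,1/\delta\}.
$$

*Proof.* For the lower bound, apply Theorem 3 with a tolerance $\varepsilon'$ such that $1/2-2\varepsilon'>\varepsilon$. For the upper bound, apply Theorem 2 with $\eta=\varepsilon/4$ and dither parameter $\max\{\delta,\varepsilon/\sqrt K\}$. By Lemma 1, this changes the benchmark by at most $\varepsilon/2$. The remaining term is at most $\varepsilon/4$ once $C(B,\varepsilon)$ is large enough. ∎

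Taking $T=0$ and $\delta=0$ in Theorem 3 shows that CSI errors with expected squared Frobenius norm $\sqrt K/c$ can defeat every detector. The tolerance $o(\sqrt K)$ in Theorem 1 therefore has the optimal order.

### D. Unlabeled Samples and Non-Linear Channels

The additional factor $\sqrt K$ can be supplied by payload data.

**Theorem 4.** Let $M=2$, $N\ge K$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1]$. For a constant $C=C(B,\varepsilon)$, there is a learner that uses at most $CN$ labeled samples and $C(N/\delta)\log(2/\delta)$ unlabeled received vectors, and satisfies
$$
\mathbb E\,\mathrm{SER}(\hat s;H)\le\mathrm{SER}^*(H,\delta)+\varepsilon
\qquad\text{for all }H\in\mathcal H_B.
$$

*Proof.* See Appendix E.

With $\delta=\varepsilon/\sqrt K$, the excess over exact MAP detection is at most $3\varepsilon/2$. In the range of Theorem 3, the total sample count is optimal up to the logarithm.

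Linearity cannot simply be dropped from the upper bounds.

**Proposition 1.** Let $M=2$ and consider $y=|Hs+b|+w$, with the absolute value taken entrywise. The known bias $b$ is zero in its first $\lfloor K/2\rfloor$ entries and one elsewhere. For every $\varepsilon\in(0,1/2)$ there are $B_0,K_0,c>0$ such that the following holds for $N\ge K\ge K_0$ and $T\le cNK$. Every learner has expected SER at least $1/2-\varepsilon$ on some $H\in\mathcal H_{B_0}$ whose MAP SER is at most $\varepsilon$.

*Proof.* See Appendix F.

**Comparison with Architecture-Based Bounds.** The bounds in [1] compare a network's test error with its own training error. Our results compare test error with the best possible error and do not rely on those bounds. Under the assumptions of Corollary 1, no parameter-sharing scheme can reduce the worst-case sample requirement below order $N\sqrt K$. Conversely, the fully shared block (2) attains that order, even as its depth tends to infinity.

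## V. Conclusion

For BPSK over linear Gaussian channels with $N\ge K$ and a sufficiently large fixed norm bound, learning to match the MAP error rate within a fixed tolerance takes $\Theta(N\sqrt K)$ samples. Channel uncertainty costs a relative SNR loss of order $N/T$. A loss much smaller than $K^{-1/2}$ is always harmless, while a large multiple of $K^{-1/2}$ can cross a decoding threshold.

The guarantees are additive, their constants grow exponentially in $B^2$, and the exponents $1/4$ and $1/5$ are not claimed to be optimal. The minimax order for the quantized and Poisson channels of [1], [2] is not determined here.

## Appendix

### A. Proofs of Lemmas 1 and 2

The projection of $y$ onto the column space of $H$, of dimension $r\le K$, is sufficient for $s$. The joint laws of $s$ and this projection at noise variances $1+\delta$ and $1$ have relative entropy
$$
\tfrac r2\bigl(\delta-\log(1+\delta)\bigr)\le K\delta^2/4.
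$$
Use the MAP detector for variance $1$ under both laws. Pinsker's inequality proves Lemma 1.

Both densities in Lemma 2 solve $\partial_\tau p=\frac12\nabla^2p$. Integration by parts gives
$$
\frac{d}{d\tau}D(p_\tau\Vert\hat p_\tau)
=-\frac12\int\langle\nabla p_\tau,V_\tau\rangle
+\frac12\int p_\tau\langle\nabla\log\hat p_\tau,V_\tau\rangle
=-\frac12\mathbb E_{p_\tau}\|V_\tau\|^2.
$$
These operations are valid because the mixtures are finite, so all integrands have Gaussian decay. Integrating over $\tau$ proves Lemma 2. ∎

### B. Proof of Lemma 3

The proof shows that the posterior error, weighted by the output density, is nearly periodic along $\hat h_i$. It is also dominated by a density of bounded directional variance, and these two facts force it to be small.

Drop the indices $i$ and $\tau$. If $\hat h=0$, the claim follows from $\|\hat\pi-\pi\|_1\le2$. Otherwise put
$$
g=2\hat h,\qquad u=\hat h/\|\hat h\|,\qquad t=2(\hat h-h).
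$$
Note that $\mathbb E\langle u,Y\rangle^2\le\nu^2$.

Let $f_m=p\,\pi_m$ and $\hat f_m=\hat p\,\hat\pi_m$ be the joint densities of the output and the event $s_i=\alpha_m$. Independence and uniformity of the symbols give, for $m<M$,
$$
f_{m+1}(y+2h)=f_m(y),\qquad
\hat f_{m+1}(y+g)=\hat f_m(y).
\tag{5}
$$
Define
$$
r=p/\hat p,\qquad q_m=r\hat f_m-f_m,\qquad \Phi=\sum_m|q_m|.
$$
Then $\sum_mq_m=0$, $\Phi\le2p$, and $\int\Phi=\mathbb E\|\hat\pi(Y)-\pi(Y)\|_1$.

*Step 1: Near periodicity.* For $m<M$, (5) yields
$$
\begin{aligned}
e_m(y)&:=q_{m+1}(y+g)-q_m(y)\\
&=\hat f_m(y)[r(y+g)-r(y)]-[f_m(y+t)-f_m(y)].
\end{aligned}
\tag{6}
$$
Also, $q_1(y+g)-q_M(y)=-\sum_{m<M}e_m(y)$. Hence
$$
|\Phi(y+g)-\Phi(y)|\le2\sum_{m<M}|e_m(y)|.
$$
A change of variables gives
$$
\int\langle u,y\rangle[\Phi(y)-\Phi(y+g)]\,dy=\|g\|\int\Phi.
$$
Consequently,
$$
\|\hat h\|\int\Phi
\le\sum_{m<M}\int|\langle u,y\rangle|\,|e_m(y)|\,dy.
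\tag{7}
$$

*Step 2: The first term of (6).* The function $\log\hat f_m(y)+\|y\|^2/(2\tau)$ is a log-sum-exp of affine functions, so it is convex. Fix $\lambda\in[0,1]$ and let $z=y+\lambda g$. Since $y=(1-\lambda)z+\lambda(z-g)$, convexity and (5) imply
$$
\hat f_m(y)\le
e^{\lambda(1-\lambda)\|g\|^2/(2\tau)}
\hat f_m(z)^{1-\lambda}\hat f_{m+1}(z)^\lambda.
$$
Applying the arithmetic–geometric mean inequality and summing gives
$$
\sum_{m<M}\hat f_m(y)\le e^{B^2/2}\hat p(y+\lambda g).
\tag{8}
$$
Moreover,
$$
r(y+g)-r(y)=\int_0^1r(y+\lambda g)\langle g,V(y+\lambda g)\rangle\,d\lambda.
$$
By (8), the identity $r\hat p=p$, and Cauchy–Schwarz, the contribution to (7) is at most
$$
e^{B^2/2}\int_0^1
\mathbb E\bigl[|\langle u,Y-\lambda g\rangle|\,|\langle g,V(Y)\rangle|\bigr]d\lambda
\le2e^{B^2/2}(\nu+2B)\bigl(\mathbb E\langle\hat h,V\rangle^2\bigr)^{1/2}.
$$

*Step 3: The second term of (6).* Differentiate each Gaussian component of $f_m$ along the segment from $y$ to $y+t$. Since $\|t\|\le4B$, the contribution to (7) is at most
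$$
\frac1\tau\int_0^1
\mathbb E\bigl[|\langle u,Y-\lambda t\rangle|\,|\langle t,Y-Hs\rangle|\bigr]d\lambda
\le2(\nu+4B)\|\hat h-h\|.
$$
Finally, $\int\Phi\le2$ gives $\|h\|\int\Phi\le\|\hat h\|\int\Phi+2\|\hat h-h\|$. Combining these estimates proves the lemma. ∎

### C. Proofs of Theorems 1 and 2

If $f$ is a nonnegative combination of Gaussian densities with covariance $\tau I$, $\tau\ge1$, then differentiation along a segment gives
$$
\|f(\cdot+x)-f\|_{L^1}\le\|x\|\int f.
\tag{9}
$$

Fix $\tau$. Let $R_i$ be the excess error of user $i$ over MAP detection at that noise level, with the worst tie-breaking. Choosing a maximizer of $\hat\pi_i$ gives
$$
R_i\le\mathbb E\|\hat\pi_i-\pi_i\|_1.
$$
For any decision rule, (5) and (9) also give
$$
R_i\le\int\bigl(\max_mf_m-\min_mf_m\bigr)
\le\sum_{m<M}\|f_{m+1}-f_m\|_{L^1}\le2\|h_i\|.
\tag{10}
$$
Multiplying the two bounds and applying Lemma 3,
$$
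R_i^2\le2C_\star\left[
\bigl(\mathbb E\langle\hat h_i,V_\tau\rangle^2\bigr)^{1/2}
+\|\hat h_i-h_i\|\right].
$$
By data processing,
$$
D(p_1\Vert\hat p_1)\le\tfrac12\mathbb E\|(H-\hat H)s\|^2\le P\beta K/2.
$$
Also, $\sum_i\langle\hat h_i,V_\tau\rangle^2\le B^2\|V_\tau\|^2$. Lemma 2 and Jensen's inequality therefore give
$$
\left(\mathbb E_\tau\frac1K\sum_iR_i\right)^2
\le2C_\star\left(B\sqrt{P\beta/\delta}+\sqrt\beta\right).
$$
Since $\mathrm{SER}^*(H,\tau-1)\le\mathrm{SER}^*(H,\delta)$, this proves (3). If $\beta\sqrt K\le1$, Lemma 1 then gives (4) after increasing $C$. Otherwise (4) is trivial. This proves Theorem 1.

For Theorem 2, we may assume $\beta\le1$. We use two standard estimates [19, Sections 5.3–5.4].

- A standard Gaussian $n\times k$ matrix has norm at most $\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$.
- The $K\times T$ symbol matrix $S$, with $T\ge K$, has smallest singular value at least $\sqrt T-C_M\sqrt K-t$ with probability at least $1-2e^{-c_Mt^2}$.

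For large enough $C'$, the latter singular value is at least $\sqrt T/2$ with probability at least $1-\eta/2$. Given such an $S$,
$$
\hat H-H=\Gamma(SS^\top)^{-1/2},
$$
where $\Gamma$ is a standard Gaussian $N\times K$ matrix. Hence, with probability at least $1-\eta$,
$$
\|\hat H-H\|^2
\le\frac4T\left(2\sqrt N+\sqrt{2\log(2/\eta)}\right)^2\le\beta.
\tag{11}
$$
On this event, every subset satisfies $\|\hat H_{\mathcal U}\|\le B+1$ and $\|\hat H_{\mathcal U}-H_{\mathcal U}\|_F^2\le\beta|\mathcal U|$. Apply Theorem 1. ∎

### D. Proof of Theorem 3

We construct a random channel with strong and weak antennas. The strong antennas fall slightly short of decoding the symbols. The weak antennas supply the missing information, but only to a receiver that knows their coefficients.

Put $\zeta=(\varepsilon/6)^2$ and $\theta=\max\{\delta,K^{-1/2}\}$. All constants depend only on $\zeta$. By choosing $K_0$ large and $\delta_0$ small, we may take $K$ sufficiently large and $\theta$ sufficiently small.

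*Step 1: The strong antennas.* Let $\mathsf H_2$ denote binary entropy. Set $b=1/2-\zeta$. Choose $a\in(0,\zeta]$, then $R$, then $\kappa\in(0,1/2]$, so that
$$
\mathsf H_2(b)<R<\log2-\mathsf H_2(a),
\qquad
R+\tfrac\kappa2\log a>\mathsf H_2(b).
$$
Let $\gamma_1=e^{2R/\kappa}-1$. Choose $\gamma_2>\gamma_1$ with $\frac\kappa2\log(1+a\gamma_2)>\log2$.

For $n=\lfloor\kappa K\rfloor$, let $A=\sqrt{\gamma/K}\,\Gamma$, where $\Gamma$ is a standard Gaussian $n\times K$ matrix. Put $y_A=As+w_A$. Let $\pi_\gamma$ be the posterior of $s$ given $(A,y_A)$, and define
$$
X_\gamma=-\log\pi_\gamma\{x:d(x,s)\le aK\}.
$$
Integrating first over the noise and then over $A$ gives, for fixed $s$ and $x$,
$$
\mathbb E\sqrt{\pi_\gamma(x)/\pi_\gamma(s)}
=\mathbb E e^{-\|A(x-s)\|^2/8}
=\bigl(1+\gamma d(x,s)/K\bigr)^{-n/2}.
\tag{12}
$$
We have $\pi_\gamma(x)\le\sqrt{\pi_\gamma(x)/\pi_\gamma(s)}$ and $1+a\gamma_1\ge a(1+\gamma_1)$. Thus, for $\gamma\ge\gamma_1$,
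$$
\mathbb E\,\pi_\gamma\{x:aK<d(x,s)\le bK\}
\le e^{K\mathsf H_2(b)}(1+a\gamma_1)^{-n/2}
\le e^{-c_1K}
\tag{13}
$$
for some $c_1>0$. Similarly, $\log(1+t)\le2\sqrt t$ and (12) give
$$
\mathbb EX_{\gamma_2}\le2^{K+1}(1+a\gamma_2)^{-n/2}\le1.
\tag{14}
$$

As a function of its center, the posterior mass of a Hamming ball, divided by the ball's cardinality, is a probability mass function. Its cross-entropy is at least the posterior entropy. Since $I(s;y_A\mid A)\le\frac n2\log(1+\gamma)$, it follows that
$$
\mathbb EX_{\gamma_1}\ge K\bigl(\log2-R-\mathsf H_2(a)\bigr).
\tag{15}
$$

*Step 2: Choosing the SNR.* Fix $s$ and a set $\mathcal X\subseteq\{\pm1\}^K$ containing it. Put
$$
\rho_x=w_A+A(s-x),\qquad
F=\log\sum_{x\in\mathcal X}e^{-\|\rho_x\|^2/2}.
$$
Write $\mathbb E_{\mathcal X}$ for the average with weights proportional to these summands. Their entropy equals $F+\frac12\mathbb E_{\mathcal X}\|\rho_x\|^2$ and is at most $K\log2$. Since $F\ge-\|w_A\|^2/2$,
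$$
\mathbb E\,\mathbb E_{\mathcal X}\|\rho_x\|^2\le2K\log2+n\le2K.
$$
Direct differentiation gives
$$
\|\nabla_{(\Gamma,w_A)}F\|^2
\le(1+4\gamma)\mathbb E_{\mathcal X}\|\rho_x\|^2,
\qquad
\frac{\partial F}{\partial\log\gamma}
=-\frac12\mathbb E_{\mathcal X}\langle\rho_x,\rho_x-w_A\rangle.
$$
The variable $X_\gamma$ is a difference of two such functions, and its law does not depend on $s$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ [20] and Cauchy–Schwarz imply, for $0<\gamma\le\gamma_2$,
$$
\operatorname{Var}X_\gamma\le C_0K,
\qquad
\left|\frac{d\,\mathbb EX_\gamma}{d\log\gamma}\right|\le3K,
\qquad C_0=8(1+4\gamma_2).
$$

Set $C_1=\max\{3,\sqrt{C_0/\zeta}\}$ and $\ell=C_1\theta K$. By (14), (15) and continuity, we can fix $\gamma\in[\gamma_1,\gamma_2]$ with $\mathbb EX_\gamma=2\ell$. Then $\mathbb EX_{\gamma/(1+\delta)}\le2\ell+3\delta K\le3\ell$. Chebyshev's inequality gives
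$$
\Pr\{X_\gamma<\ell\}\le\zeta,
\qquad
\Pr\{X_{\gamma/(1+\delta)}>4\ell\}\le\zeta.
\tag{16}
$$

*Step 3: The weak antennas.* Let
$$
N'=N-n\ge N/2,\qquad C_2=96C_1/\zeta^2,\qquad v=C_2\theta/N'.
$$
For small $\theta$, we have $Kv\le Nv\le1$. Draw $\Delta\in\mathbb R^{N'\times K}$ independently with i.i.d. $\mathcal N(0,v)$ entries, and set
$$
H=\begin{bmatrix}A\\ \Delta\end{bmatrix}.
$$
Write $y_\Delta$ for the output of the weak antennas. The Gaussian norm estimate gives $\|H\|\le B_0:=3\sqrt{\gamma_2}+3$ with probability $1-o(1)$. Here and below, $o(1)$ is uniform in $N\ge K$ and $\delta$ as $K\to\infty$.

*Step 4: A receiver that knows $H$ succeeds.* At noise variance $1+\delta$, rescale the channel and its output to unit noise variance. This replaces $\gamma$ by $\gamma'=\gamma/(1+\delta)$ and $v$ by $v'=v/(1+\delta)$.

Draw a list $\mathcal L$ of $\lceil e^{5\ell}\rceil$ independent samples from $\pi_{\gamma'}$. By (16), it contains a point within distance $aK$ of $s$, except with probability $\zeta+\exp(-e^\ell)$. Output the list element maximizing $\langle y_\Delta,\Delta x\rangle$.

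Gaussian conditioning shows that, given $(s,y_\Delta,\mathcal L)$,
$$
\frac{\Delta^\top y_\Delta}{\sqrt{v'}\,\|y_\Delta\|}
=\mu s+\xi,
\qquad
\mu=\frac{\sqrt{v'}\,\|y_\Delta\|}{1+Kv'},
\tag{17}
$$
where $\xi$ is centered Gaussian with covariance at most $I_K$. With probability $1-o(1)$, we have $\|y_\Delta\|^2\ge(1+Kv')N'/2$, and then $\mu^2\ge vN'/8$.

When the list contains a nearby point, the output has distance at most
$$
aK+\mu^{-1}\max_{x\in\mathcal L}|\langle\xi,x\rangle|
$$
from $s$. The conditional expectation of the maximum is at most $\sqrt{2K\log(2|\mathcal L|)}\le\sqrt{12K\ell}$. Therefore
$$
\mathbb E_H\,\mathrm{SER}^*(H,\delta)
\le a+\sqrt{96C_1/C_2}+\zeta+o(1)\le4\zeta.
\tag{18}
$$

*Step 5: Every learner fails.* Return to the original channel with unit noise, and reveal $A$ to the learner. Let $\mathcal D$ contain the training samples and noisy CSI, and let $S$ be the training symbol matrix. Given $(A,\mathcal D)$, the rows of $\Delta$ are independent Gaussians with covariance
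$$
\Sigma=(v^{-1}I+Q)^{-1},\qquad Q=SS^\top+\sigma_e^{-2}I.
$$
Here $0\preceq vI-\Sigma\preceq v^2Q$ and $\operatorname{tr}Q=K(T+\sigma_e^{-2})$.

The data $\mathcal D$ are independent of the test symbols given $(A,y_A)$. Comparing the unconditional entropy of $y_\Delta$ with its entropy given $(s,A,y_A,\mathcal D)$ therefore gives
$$
\begin{aligned}
I(s;\mathcal D,y_\Delta\mid A,y_A)
&\le\frac{N'}2\,\mathbb E\log\frac{1+Kv}{1+s^\top\Sigma s}\\
&\le\frac{N'}2\,\mathbb E\operatorname{tr}(vI-\Sigma)
\le\frac{N'v^2K}{2}(T+\sigma_e^{-2}).
\end{aligned}
\tag{19}
$$
For $c=\zeta C_1/(2C_2^2)$, the hypothesis makes this at most $\zeta\ell/2$.

Draw $s'$ from the posterior given $(A,\mathcal D,y)$, conditionally independently of $s$. Consider the event
$$
\mathcal E=\{d(s,s')\le bK,\ X_\gamma\ge\ell\}.
$$
Both symbol vectors have conditional law $\pi_\gamma$ given $(A,y_A)$. If they were independent given $(A,y_A)$, (13) would bound the probability of $\mathcal E$ by $e^{-\ell}+e^{-c_1K}\le2e^{-\ell}$. The relative entropy of their actual law from this independent version is at most $\zeta\ell/2$, by (19). Data processing for the indicator of $\mathcal E$ yields
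$$
\Pr(\mathcal E)\le\frac{\zeta\ell/2+\log2}{\ell-\log2}\le\zeta.
$$
Together with (16), this gives $\mathbb E\,d(s,s')/K\ge b(1-2\zeta)$.

Let $\bar s_i=\mathbb E[s_i\mid A,\mathcal D,y]$. Since $\Pr\{s_i\ne s_i'\}=(1-\mathbb E\bar s_i^2)/2$, we obtain $K^{-1}\sum_i\mathbb E\bar s_i^2\le4\zeta$. Every learner thus has SER, averaged over $H$ and training, at least
$$
\frac1{2K}\sum_i(1-\mathbb E|\bar s_i|)\ge\frac12-\sqrt\zeta.
\tag{20}
$$

*Step 6: Selecting a channel.* By (18), Markov's inequality and the norm bound, the conditions $\|H\|\le B_0$ and $\mathrm{SER}^*(H,\delta)\le\sqrt\zeta$ hold with probability at least $1-5\sqrt\zeta$. By (20), some channel satisfying them has expected learner SER at least $1/2-6\sqrt\zeta=1/2-\varepsilon$. ∎

### E. Proof of Theorem 4

We will choose an integer $J$ and then a small $\beta\in(0,1)$, both depending only on $B$ and $\varepsilon$.

*Channel estimate.* Apply least squares to the labeled samples and project in Frobenius norm onto the convex set $\mathcal H_B$. By (11), with failure probability $\beta/(8B^2)$, a total of $C(B,\beta)N$ samples gives
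$$
\mathbb E\|\hat H-H\|_F^2\le\beta K.
$$

*Density estimate.* We use the construction of Yang and Barron [18]. The class $\mathcal H_B$ has a Frobenius net $\mathcal C$ of radius $\sqrt{\beta\delta K}$ with
$$
\log|\mathcal C|\le NK\log\bigl(1+2B/\sqrt{\beta\delta}\bigr).
$$
Put the uniform prior on $\mathcal C$. Let $\bar p_1$ be the average of the Bayesian predictive output densities after $0,\dots,U-1$ unlabeled samples. Convexity and the chain rule give
$$
\mathbb E D(p_1\Vert\bar p_1)
\le\frac{\log|\mathcal C|}{U}+\frac{\beta\delta K}{2}
\le\beta\delta K
$$
for some $U\le C(B,\beta)(N/\delta)\log(2/\delta)$.

Dither as in Section III. Write $p=p_\tau$, $\bar p=\bar p_\tau$ and $V=\nabla\log(p/\bar p)$. Lemma 2 gives $\mathbb E\|V(Y)\|^2\le2\beta K$, averaging also over training and $\tau$.

*Detector.* We invert (5) by an alternating sum, a familiar deconvolution device; see [21] for background. Decide $\hat s_i=+1$ when
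$$
\bar\pi_i:=\sum_{j=0}^{J-1}(-1)^j
\frac{\bar p(Y+2j\hat h_i)}{\bar p(Y)}\ge\frac12.
$$
In this proof, let $\pi_i=\Pr\{s_i=+1\mid Y\}$ and write $[W]=\mathbb E\min\{1,|W|\}$. This functional is subadditive, and the excess error of user $i$ is at most $2[\bar\pi_i-\pi_i]$. There are three errors to bound.

First, let $f_+$ be the joint density of the output and $s_i=+1$. By (5), $p(y)=f_+(y)+f_+(y+2h_i)$. Telescoping gives
$$
\left|\pi_i-\sum_{j<J}(-1)^j\frac{p(Y+2jh_i)}{p(Y)}\right|
\le\frac{p(Y+2Jh_i)}{p(Y)}.
$$
For each $\tau$, its contribution is at most
$$
\int\min\{p(y),p(y+2Jh_i)\}\,dy\le\frac{\nu^2}{J^2\|h_i\|^2}.
$$
To see this, split the integral at $\langle h_i,y\rangle=-J\|h_i\|^2$ and apply Chebyshev's inequality.

Second, replacing $h_i$ by $\hat h_i$ costs at most $J^2\mathbb E\|\hat h_i-h_i\|$, by (9). Its average over users is at most $J^2\sqrt\beta$.

Third, fix $j<J$ and put $x=2j\hat h_i$. Replacing $p$ by $\bar p$ multiplies $\rho=p(Y+x)/p(Y)$ by $e^{-W}$, where
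$$
W=\int_0^1\langle x,V(Y+\lambda x)\rangle\,d\lambda.
$$
The likelihood ratio for shifting the Gaussian noise by $\lambda x$ has second moment at most $e^{\|x\|^2}$. Cauchy–Schwarz therefore bounds the user average of $\mathbb E|W|$ by $2JBe^{2J^2B^2}\sqrt{2\beta}$. Since $\mathbb E\rho=1$, splitting according to whether $|W|\le1$ gives
$$
[\rho(e^{-W}-1)]\le\sqrt{2\mathbb E|W|}+\mathbb E|W|.
$$

Users with $\|h_i\|\le\varepsilon/8$ contribute at most $\varepsilon/4$, by (10). For the others, choose $J$ so that the first error contributes at most $\varepsilon/4$ to the excess SER. Then choose $\beta$ so that the other two contribute at most $\varepsilon/2$. ∎

### F. Proof of Proposition 1

Use the channel of Appendix D with
$$
n=\lfloor K/2\rfloor,\qquad a=\zeta=(\varepsilon/6)^2,\qquad
v=\frac{C_3}{N'K},\qquad C_3=32/\zeta,
$$
and set $c=\zeta/C_3^2$. Choose the constant $\gamma$ so that
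$$
\mathbb E e^{-\gamma(|G|-|G'|)^2/8}\le1/16
$$
for all standard jointly Gaussian pairs with correlation of magnitude at most $1-2a$. This is possible by dominated convergence, because their densities have a common integrable envelope.

The pairwise Bhattacharyya bound shows that maximum likelihood on the first $n$ antennas returns a vector $x$ within distance $aK$ of $s$ or $-s$, except with probability $2^K16^{-n}=o(1)$.

Each entry of $\Delta s$ has variance $C_3/N'$. All such entries in the training and test vectors exceed $-1$, except with probability
$$
N(T+1)e^{-N'/(2C_3)}=o(1).
$$
After subtracting the bias, we may therefore treat the weak antennas as linear, changing all averaged error rates by $o(1)$.

A receiver that knows $H$ orients $x$ using the sign of $\langle y_\Delta,\Delta x\rangle$. By (17) and Chebyshev's inequality, this fails with probability at most $32/C_3+o(1)$. The average MAP SER is thus at most $4\zeta$.

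Now reveal $A$ and the unordered pair $\{s,-s\}$ to the learner. Given these and $y_A$, the remaining sign is uniform. By (19) and the chain rule, its other observations contain at most $cC_3^2=\zeta$ nats about that sign. Pinsker's inequality gives average SER at least
$$
\tfrac12-\sqrt{\zeta/2}-o(1)\ge\tfrac12-\sqrt\zeta.
$$
The norm estimate and Step 6 of Appendix D complete the proof. ∎
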